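# A Polygonal Proof of Koopman Semigroup Convergence in Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for Stochastic Dynamic Mode Decomposition (SDMD) of Xu, Shao, Ishikawa, Hashimoto, Logothetis and Shen, with a necessary correction. Existing proofs invoke the Trotter–Kato theorem. Ours replaces an orbit by a polygon with vertices in a core and integrates one derivative, without resolvents or any approximation theorem. The original statement asserts both a uniform growth bound and strong convergence, and its hypotheses imply neither. We prove that under those hypotheses the two assertions are equivalent, and that both hold when the generator is quasi-dissipative, as it is under stationary sampling. We also show that no weaker condition on the system and sampling measure makes the original statement true. Direct proofs of the large data and small sampling time limits complete the analysis.

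**Keywords:** stochastic Koopman operator, Galerkin approximation, dynamic mode decomposition, Trotter–Kato theorem, stability

## 1 Introduction

The expected values of observables of a stochastic system evolve under a linear semigroup $(\mathcal K^t)_{t\ge0}$, the Koopman semigroup. Data-driven methods such as generator EDMD (gEDMD) [7] and SDMD [15] estimate the compression $\mathcal A_N$ of its generator $\mathcal A$ to the span of $N$ dictionary functions. Their predictions are justified when $\mathcal K_N^t=e^{t\mathcal A_N}$ approaches $\mathcal K^t$.

In [15], Xu et al. take the limits of large data, small sampling time and large dictionary in turn. Their analysis culminates in [15, Theorem 4.14], which makes two assertions on the space $\mathcal F=L^2(\rho)$, where $\rho$ is the sampling measure:

**(B)** There are $D\ge1$ and $\omega\in\mathbb R$ such that $\|\mathcal K_N^t\|,\|\mathcal K^t\|\le De^{\omega t}$ for all $t\ge0$ and all $N$.

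**(C)** For all $f\in\mathcal F$ and $T>0$, $\ \sup_{0\le t\le T}\|\mathcal K_N^tf-\mathcal K^tf\|_\rho\to0$ as $N\to\infty$.

The argument given there bounds each semigroup separately, which does not make the constants independent of $N$. It then obtains (C) from the Trotter–Kato theorem [5, 13]. In [4], Čukarska et al. show by a deterministic example that the uniform bound can fail for gEDMD. They prove convergence for quasi-contractive semigroups by Trotter–Kato, and leave a closer study of when the bound is preserved to future work. In [14], Xu treats stationary $\rho$ by resolvent convergence and Trotter–Kato.

Theorem 4.14 of [15] is in fact **false as printed** (Section 6.1). We therefore prove it with the weakest possible correction. Our contributions are the following.

- **An Elementary Proof of Semigroup Convergence:** Under the hypotheses of [15], (B) and (C) are equivalent. Both hold if, for some $\omega\ge0$,
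$$\langle\mathcal Af,f\rangle_\rho\le\omega\|f\|_\rho^2\qquad\text{for all }f\in\mathcal D(\mathcal A).\tag{Q}$$
This is Theorem 4.6. Its proof uses no other result of this paper or of [15].
- **Optimality of the Correction:** If (Q) fails for every $\omega$, then some dictionary satisfying the hypotheses of [15] violates both (B) and (C). This is Theorem 5.1.
- **Direct Proofs of the Other Limits:** We also prove the large data and sampling time results, and correct two auxiliary statements of [15].

Sections 2 and 3 fix the setting. Section 4 proves convergence, Section 5 shows that (Q) is necessary, and Section 6 gives the counterexamples. Section 7 concludes.

## 2 Stochastic Koopman Operator

Consider a diffusion $d\mathbf X_t=\mathbf b(\mathbf X_t)\,dt+\boldsymbol\sigma(\mathbf X_t)\,d\mathbf W_t$ on $\mathcal M\subseteq\mathbb R^d$. Let $\rho$ be any Borel probability measure on $\mathcal M$, stationary or not, and let $\mathcal F$ be the real Hilbert space $L^2(\rho)$. The Koopman operators are
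$$(\mathcal K^tf)(\mathbf x)=\mathbb E[f(\mathbf X_t)\mid\mathbf X_0=\mathbf x].$$
As in [15], the following is assumed throughout.

**Assumption 2.1.** $(\mathcal K^t)_{t\ge0}$ is a $C_0$-semigroup on $\mathcal F$.

Write $\mathcal A$ for its generator and $\|f\|_{\mathcal A}=(\|f\|_\rho^2+\|\mathcal Af\|_\rho^2)^{1/2}$ for the graph norm. A *core* is a subspace of $\mathcal D(\mathcal A)$ that is dense in this norm. We need only the first properties of a $C_0$-semigroup [11, Section 1.2]:

- $\|\mathcal K^t\|$ is bounded on bounded intervals, and $\mathcal D(\mathcal A)$ is dense in $\mathcal F$.
- For $f\in\mathcal D(\mathcal A)$, the orbit $u(t)=\mathcal K^tf$ stays in $\mathcal D(\mathcal A)$, is continuously differentiable in $\mathcal F$, and satisfies $u'=\mathcal Au$.

## 3 The SDMD Approximation

**Notation:** A dictionary is a linearly independent sequence $\psi_1,\psi_2,\ldots$ in $\mathcal D(\mathcal A)$. Let $\mathcal F_N=\operatorname{span}\{\psi_1,\ldots,\psi_N\}$. Denote by $\mathcal P_N$ and $\widetilde{\mathcal P}_N$ the orthogonal projections onto $\mathcal F_N$ for $\|\cdot\|_\rho$ and $\|\cdot\|_{\mathcal A}$ respectively. The operator $\mathcal A_N=\mathcal P_N\mathcal A\mathcal P_N$ is bounded on $\mathcal F$, and $\mathcal K_N^t=e^{t\mathcal A_N}$. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for the Frobenius norm.

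Put $G_{ij}=\langle\psi_i,\psi_j\rangle_\rho$ and $H_{ij}=\langle\psi_i,\mathcal A\psi_j\rangle_\rho$ for $i,j\le N$. Replacing the integrals by averages over $m$ independent samples from $\rho$ gives matrices $\widehat G$ and $\widehat H$. The SDMD matrix is
$$\widehat K_{N,\Delta t,m}=I+\Delta t\,\widehat G^{-1}\widehat H.$$
In [15] it is compared with the large data limit $K_{N,\Delta t}$ of the least squares fit of $\mathcal K^{\Delta t}$ on the dictionary. By the strong law of large numbers,
$$K_{N,\Delta t}=G^{-1}\big[\langle\psi_i,\mathcal K^{\Delta t}\psi_j\rangle_\rho\big]_{i,j\le N}.$$
The remainder is $\mathbf o_N(\Delta t)=K_{N,\Delta t}-I-\Delta t\,G^{-1}H$.

**Remark 3.1.** The coefficient vector of $\mathcal P_Nf$ is $G^{-1}(\langle\psi_i,f\rangle_\rho)_{i\le N}$. Hence $G^{-1}H$ and $K_{N,\Delta t}$ are the matrices of $\mathcal A_N$ and $\mathcal P_N\mathcal K^{\Delta t}$ on $\mathcal F_N$.

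## 4 Convergence Analysis

We treat the limits in the order $m\to\infty$, $\Delta t\to0$, $N\to\infty$. The three arguments are independent, so a reader interested in the main theorem can go directly to Section 4.3.2.

### 4.1 Convergence for Large Data

For $s>0$, put $\tau_s=2\|G^{-1}\|\|H\|+s$.

**Theorem 4.1.** Suppose that $|\psi_i|\le C$ and $|\mathcal A\psi_i|\le L$ hold $\rho$-a.e. for $i\le N$, that $H\ne0$, and that $\widehat G$ is almost surely invertible. If $\tilde\epsilon=(\epsilon-\|\mathbf o_N(\Delta t)\|_F)/\Delta t$ is positive, then
$$\mathbb P\big(\|\widehat K_{N,\Delta t,m}-K_{N,\Delta t}\|_F>\epsilon\big)\le2N^2\left[\exp\left(-\frac m2\Big(\frac{\tilde\epsilon\,\|G^{-1}\|^{-1}}{NC^2\tau_{\tilde\epsilon}}\Big)^2\right)+\exp\left(-\frac m2\Big(\frac{\tilde\epsilon\,\|H\|}{NCL\,\tau_{\tilde\epsilon}}\Big)^2\right)\right].\tag{1}$$

**Proof of Theorem 4.1.** Hoeffding's inequality [6] states that the average of $m$ i.i.d. variables in $[-R,R]$ differs from its mean by more than $s$ with probability at most $2e^{-ms^2/(2R^2)}$. Put $r=\tilde\epsilon/\tau_{\tilde\epsilon}<1$. Apply the inequality to each entry of $\widehat G$ with $R=C^2$ and $s=r/(N\|G^{-1}\|)$, and to each entry of $\widehat H$ with $R=CL$ and $s=r\|H\|/N$. Outside an event whose probability is at most the right side of (1),
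$$\|\widehat G-G\|_F\le r/\|G^{-1}\|,\qquad\|\widehat H-H\|_F\le r\|H\|.$$
The matrix $Z=\widehat G^{-1}\widehat H-G^{-1}H$ satisfies $GZ=(\widehat H-H)-(\widehat G-G)(G^{-1}H+Z)$. Therefore
$$\|Z\|_F\le2r\|G^{-1}\|\|H\|+r\|Z\|_F=(1-r)\tilde\epsilon+r\|Z\|_F.$$
So $\|Z\|_F\le\tilde\epsilon$, and $\|\widehat K_{N,\Delta t,m}-K_{N,\Delta t}\|_F=\|\Delta t\,Z-\mathbf o_N(\Delta t)\|_F\le\epsilon$. ∎

**Remark 4.2.** The method and the thresholds follow [12, Lemma C.5] and [15]. The bound printed in [15, Theorem 4.3] is (1) with $2\sqrt N\tau_\epsilon$ in place of $\tau_{\tilde\epsilon}$. Its derivation needs $\tilde\epsilon>0$ and applies that lemma at level $\tilde\epsilon/\sqrt N$, so $\tau_\epsilon$ must be read as $\tau_{\tilde\epsilon/\sqrt N}$. Since $\tau_{\tilde\epsilon}\le\sqrt N\tau_{\tilde\epsilon/\sqrt N}$, the bound so read follows from (1). The literal reading is false (Section 6.3).

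### 4.2 Convergence for Small Sampling Time

Let $\mathcal A_{N,\Delta t}$ be the operator on $\mathcal F_N$ with matrix $(K_{N,\Delta t}-I)/\Delta t$. The next result is [15, Theorem 4.8].

**Theorem 4.3.** For fixed $N$, $\mathcal A_{N,\Delta t}\to\mathcal A_N$ in operator norm on $\mathcal F_N$ as $\Delta t\to0$.

**Proof of Theorem 4.3.** For $f\in\mathcal F_N$, Remark 3.1 gives
$$\mathcal A_{N,\Delta t}f=\mathcal P_N\frac{\mathcal K^{\Delta t}f-f}{\Delta t}\longrightarrow\mathcal P_N\mathcal Af=\mathcal A_Nf.$$
This suffices because $\mathcal F_N$ is finite dimensional. ∎

### 4.3 Convergence for Large Dictionaries

The two hypotheses on the dictionary are Assumptions 4.10 and 4.13 of [15].

**Assumption 4.4.** $\|\mathcal P_Nf-f\|_\rho\to0$ for $f\in\mathcal F$, and $\|\widetilde{\mathcal P}_Nf-f\|_{\mathcal A}\to0$ for $f\in\mathcal D(\mathcal A)$. Equivalently, the dictionary spans a core.

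**Assumption 4.5.** There is a core $\mathcal D$ such that $\mathcal A_Nf\to\mathcal Af$ for all $f\in\mathcal D$.

#### 4.3.1 Convergence of the Projected Generators

Under Assumption 4.4, every $f\in\mathcal D(\mathcal A)$ satisfies
$$\|\mathcal A_N\widetilde{\mathcal P}_Nf-\mathcal Af\|_\rho\le\|\widetilde{\mathcal P}_Nf-f\|_{\mathcal A}+\|\mathcal P_N\mathcal Af-\mathcal Af\|_\rho\longrightarrow0,\tag{2}$$
as in [9, Section 4]. For $f\in\bigcup_N\mathcal F_N$ we have $\widetilde{\mathcal P}_Nf=f$ for large $N$. Thus Assumption 4.4 implies Assumption 4.5.

Theorem 4.12 of [15] claims (2) without the projection $\widetilde{\mathcal P}_N$. That version fails (Section 6.2), and we will not need it.

#### 4.3.2 Convergence of the Projected Semigroups

**Theorem 4.6 (Main theorem).** Under Assumptions 2.1 and 4.5, assertions (B) and (C) are equivalent. If (Q) holds, then both are true, with $D=1$ and the same $\omega$. If $\rho$ is stationary, then (Q) holds with $\omega=0$.

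The idea is that a polygon has finitely many vertices, so pointwise convergence of the generators is automatically uniform along it.

**Proof of Theorem 4.6.** *(B) implies (C).* Fix $T>0$, and let $M$ bound all $\|\mathcal K_N^t\|$ and $\|\mathcal K^t\|$ for $t\le T$. By this bound and density, we may assume $f\in\mathcal D(\mathcal A)$. Put $u(t)=\mathcal K^tf$ and fix $\varepsilon>0$.

Divide $[0,T]$ into intervals of equal length $h$, on each of which $u$ and $u'$ oscillate by at most $\varepsilon$. Let $w$ be the piecewise linear interpolant of $u$ at the division points. On each interval, $w(t)$ is an average of the two endpoint values of $u$. Since $\mathcal Au=u'$, the vector $\mathcal Aw(t)$ is an average of the two endpoint values of $u'$. The slope $w'(t)$ is the mean of $u'$ over the interval. Hence
$$\|w-u\|_\rho\le\varepsilon,\qquad\|w'-\mathcal Aw\|_\rho\le\varepsilon$$
on $[0,T]$, with one-sided derivatives at the division points.

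Move each vertex of $w$ into $\mathcal D$, by at most $\eta=\varepsilon/(1+2/h)$ in graph norm, and call the new polygon $v$. This changes $w$ and $\mathcal Aw$ by at most $\eta$, and $w'$ by at most $2\eta/h$. For all large $N$, Assumption 4.5 gives $\|\mathcal A_Nv-\mathcal Av\|_\rho\le\varepsilon$ at the vertices, and hence on all of $[0,T]$ by convexity. For these $N$,
$$\|v-u\|_\rho\le2\varepsilon,\qquad\|v'-\mathcal A_Nv\|_\rho\le3\varepsilon.$$
Integrating the derivative of $s\mapsto e^{(t-s)\mathcal A_N}v(s)$ gives
$$v(t)-\mathcal K_N^tv(0)=\int_0^t\mathcal K_N^{t-s}\big(v'(s)-\mathcal A_Nv(s)\big)\,ds.\tag{3}$$
Therefore, for all $t\le T$,
$$\|\mathcal K_N^tf-u(t)\|_\rho\le M\|f-v(0)\|_\rho+3MT\varepsilon+\|v(t)-u(t)\|_\rho\le(2M+3MT+2)\varepsilon.$$
This proves (C).

*(C) implies (B).* By (C), $\sup_N\sup_{t\le1}\|\mathcal K_N^tf\|_\rho$ is finite for each $f$. The uniform boundedness principle gives a common bound $D\ge1$ for $\|\mathcal K_N^t\|$ and $\|\mathcal K^t\|$ on $[0,1]$. The semigroup law then gives the bound $D^{1+t}$ for all $t\ge0$.

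*(Q) implies (B).* For $f\in\mathcal F$,
$$\langle\mathcal A_Nf,f\rangle_\rho=\langle\mathcal A\mathcal P_Nf,\mathcal P_Nf\rangle_\rho\le\omega\|f\|_\rho^2.$$
So $e^{-2\omega t}\|\mathcal K_N^tf\|_\rho^2$ has nonpositive derivative, and $\|\mathcal K_N^t\|\le e^{\omega t}$. The same differentiation on the dense set $\mathcal D(\mathcal A)$ bounds $\mathcal K^t$.

*Stationarity implies (Q).* Jensen's inequality gives $\|\mathcal K^tf\|_\rho^2\le\int\mathcal K^t(f^2)\,d\rho=\|f\|_\rho^2$. Hence $\langle\mathcal K^tf-f,f\rangle_\rho\le0$. Divide by $t$ and let $t\downarrow0$. ∎

The three limits now combine. Let $\widehat{\mathcal K}$ be the operator on $\mathcal F_N$ with matrix $\widehat K_{N,\Delta t,m}$.

**Corollary 4.7.** Suppose that Assumption 4.4 and (B) hold. Almost surely, for all $f\in\mathcal F$ and $T>0$,
$$\lim_{N\to\infty}\lim_{\Delta t\to0}\lim_{m\to\infty}\ \sup_{0\le t\le T}\big\|\widehat{\mathcal K}^{\lfloor t/\Delta t\rfloor}\mathcal P_Nf-\mathcal K^tf\big\|_\rho=0.$$

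**Proof.** By the strong law, almost surely for every $N$, the matrix $\widehat G$ is eventually invertible and $\widehat G^{-1}\widehat H\to G^{-1}H$. Thus $\widehat{\mathcal K}\to I+\Delta t\,\mathcal A_N$ on $\mathcal F_N$. For fixed $N$ we have $\log(I+\Delta t\,\mathcal A_N)=\Delta t\,\mathcal A_N+O(\Delta t^2)$, so $(I+\Delta t\,\mathcal A_N)^{\lfloor t/\Delta t\rfloor}\to\mathcal K_N^t$ uniformly on $[0,T]$. Finally, $\mathcal K_N^t\mathcal P_Nf=\mathcal K_N^tf-(f-\mathcal P_Nf)$, and Theorem 4.6 applies. ∎

### 4.4 Comparison with Other Proofs

The equivalence of stability and convergence for a consistent scheme is due to Lax and Richtmyer [8] and Trotter [13]. What we simplify is the route to it.

The proofs in [4, 14, 15] delegate the passage from (B) to (C) to the Trotter–Kato theorem. Its textbook proof [5, Section III.4], [11, Section 3.4] has four stages:

1. Bound the resolvents uniformly, using their Laplace representation.
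2. Show that $(\lambda-\mathcal A)\mathcal D$ is dense and deduce resolvent convergence.
3. Prove an integral identity for $\mathcal K^t-\mathcal K_N^t$ placed between two resolvents.
4. Pass to the limit in that identity and remove both resolvents.

There is also a direct argument that applies (3) to the exact orbit; see [8] and [2, Lecture 3]. It needs convergence of the generators along that orbit. Assumption 4.5 does not provide this, because orbits may leave the core.

The polygon keeps the direct argument and removes the extra requirement. Only the bounded operator $\mathcal A_N$ is exponentiated in (3), and consistency is used at finitely many vectors. Comparing a solution with a polygon of small defect is the classical Cauchy–Euler device for ordinary differential equations [3, Chapter 1]. We know of no reference that uses it with a core in this way. The implications from (C) and from (Q) to (B) are standard, and the latter is also used in [4, 14].

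## 5 Necessity of Quasi-Dissipativity

This section is not needed for convergence. It shows that adding (Q) gives up no system for which the statement of [15] is true.

**Theorem 5.1.** Suppose that (Q) fails for every $\omega$. Then every core $\mathcal D_0$ contains a dictionary that satisfies Assumptions 4.4 and 4.5 and violates both (B) and (C).

Related characterizations are known for stationary Galerkin problems [1] and for product formulas with projections [10]. For a finite dimensional $V\subset\mathcal D(\mathcal A)$, let $\mathcal P_V$ be the orthogonal projection onto $V$ and put $\mathcal A_V=\mathcal P_V\mathcal A\mathcal P_V$. The theorem rests on the following lemma.

**Lemma 5.2.** Let $E\subset\mathcal D_0$ be a finite dimensional subspace. Suppose that $\|e^{t\mathcal A_V}\|\le M$ for all $t\in[0,1]$ and all $V=E+\mathbb Rg$ with $g\in\mathcal D_0$. Then (Q) holds for some $\omega$.

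**Proof.** Put $n=\dim E$, $\kappa=\|\mathcal A|_E\|$ and $Y=\mathcal D_0\cap E^\perp$, so that $\mathcal D_0=E\oplus Y$. If $Y=\{0\}$, take $\omega=\kappa$. Otherwise, for a unit vector $g\in Y$, let $V=E+\mathbb Rg$ and $S(t)=e^{t\mathcal A_V}|_V$. Write
$$\mathcal A_Vg=ag+z,\qquad a=\langle\mathcal Ag,g\rangle_\rho,\qquad z=\mathcal P_E\mathcal Ag.$$
The constants $c,c_1,c_2$ below are independent of $g$.

We first bound $a$ from above. Since
$$e^{a-n\kappa}\le e^{\operatorname{tr}\mathcal A_V}=\det S(1)\le M^{n+1},$$
there is $c\ge1$ with $a\le c-1$. So the quadratic form $q(g)=c\|g\|_\rho^2-\langle\mathcal Ag,g\rangle_\rho$ satisfies $q(g)\ge\|g\|_\rho^2$ on $Y$.

Next we bound $z$. As $z\in E$, we have $\|S(t)z-z\|_\rho\le tM\kappa\|z\|_\rho$ for $t\le1$. With $\delta=1/(1+M\kappa)$, the identity $S(\delta)g-g=\int_0^\delta S(t)(ag+z)\,dt$ therefore gives
$$\tfrac12\delta\|z\|_\rho\le M+1+\delta M|a|.$$
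For unit $g$ we have $q(g)\ge1$ and $|a|\le(c+1)q(g)$, so $\|z\|_\rho\le c_1q(g)$ for some $c_1$. By homogeneity,
$$\|g\|_\rho\,\|\mathcal P_E\mathcal Ag\|_\rho\le c_1q(g)\qquad\text{for all }g\in Y.\tag{4}$$

Fix $g_0\in Y$ with $\|g_0\|_\rho=2$. If $g\in Y$ and $q(g)\le1$, then $\|g_0+g\|_\rho\ge1$, and the parallelogram law gives $q(g_0+g)\le2q(g_0)+2$. Applying (4) to $g_0+g$ yields
$$\|\mathcal P_E\mathcal Ag\|_\rho\le\|\mathcal P_E\mathcal Ag_0\|_\rho+c_1(2q(g_0)+2)=:c_2.$$
Hence $\|\mathcal P_E\mathcal Ag\|_\rho\le c_2\sqrt{q(g)}$ for every $g\in Y$.

Finally, for $f=p+g$ with $p\in E$ and $g\in Y$,
$$\begin{aligned}\langle\mathcal Af,f\rangle_\rho&=\langle\mathcal Ap,f\rangle_\rho+\langle\mathcal P_E\mathcal Ag,p\rangle_\rho+c\|g\|_\rho^2-q(g)\\&\le(\kappa+c)\|f\|_\rho^2+c_2\sqrt{q(g)}\,\|f\|_\rho-q(g)\\&\le(\kappa+c+c_2^2/4)\|f\|_\rho^2.\end{aligned}$$
This inequality extends from the core $\mathcal D_0$ to $\mathcal D(\mathcal A)$. ∎

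**Proof of Theorem 5.1.** The graph of $\mathcal A$ lies in the separable space $\mathcal F\times\mathcal F$. So some sequence $\varphi_1,\varphi_2,\ldots$ in $\mathcal D_0$ is dense in $\mathcal D(\mathcal A)$ for the graph norm. Start with $E_0=\{0\}$. Lemma 5.2, applied to $E_{k-1}+\mathbb R\varphi_k$, provides $g_k\in\mathcal D_0$ such that
$$E_k=E_{k-1}+\mathbb R\varphi_k+\mathbb Rg_k\qquad\text{satisfies}\qquad\sup_{0\le t\le1}\|e^{t\mathcal A_{E_k}}\|>k.$$
From the list $\varphi_1,g_1,\varphi_2,g_2,\ldots$ delete each vector that lies in the span of its predecessors. The resulting dictionary spans a core, so Assumptions 4.4 and 4.5 hold. Every nonzero $E_k$ is one of the spaces $\mathcal F_N$, so (B) fails. By Theorem 4.6, (C) fails too. ∎

## 6 Application: Brownian Motion on the Circle

One system shows that each of our three corrections is needed. Let $\mathcal M$ be the unit circle and $\mathbf X_t=(\cos\theta_t,\sin\theta_t)$, where $d\theta_t=\sqrt2\,dW_t$. Equivalently,
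$$d\mathbf X_t=-\mathbf X_t\,dt+\sqrt2\,J\mathbf X_t\,dW_t,$$
with $J$ the rotation by $\pi/2$. The operator $\mathcal K^t$ multiplies the $k$-th Fourier coefficient by $e^{-k^2t}$.

If $\rho$ has a density bounded above and away from zero, then $\|\cdot\|_\rho$ is equivalent to the usual $L^2$ norm. So Assumption 2.1 holds, $\mathcal Af=f''$ on the periodic Sobolev space $W^{2,2}$, and the trigonometric polynomials form a core. Any dictionary of trigonometric polynomials also satisfies the boundedness hypothesis [15, Assumption 4.1].

### 6.1 The Semigroup Theorem

Take $d\rho=\frac1{3\pi}(1+\mathbf 1_{(0,\pi)})\,d\theta$ and
$$f_n(\theta)=1-\sum_{k\le n,\ k\text{ odd}}\frac{\sin k\theta}{k^2}.$$
Both $\|f_n\|_\rho$ and $\|f_n'\|_\rho$ are bounded in $n$. Integration by parts gives
$$\langle\mathcal Af_n,f_n\rangle_\rho=\frac{[f_nf_n']_0^\pi}{3\pi}-\|f_n'\|_\rho^2=\frac2{3\pi}\sum_{k\le n,\ k\text{ odd}}\frac1k-\|f_n'\|_\rho^2\longrightarrow\infty.$$
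Thus (Q) fails. Theorem 5.1 gives a dictionary of trigonometric polynomials that satisfies Assumptions 2.1, 4.1, 4.10 and 4.13 of [15] and violates both assertions of [15, Theorem 4.14]. As in the deterministic example of [4], the instability comes from an irregular sampling density.

### 6.2 The Generator Theorem

Let $\rho$ be uniform, and put $c_k=\sqrt2\cos k\theta$ and $s_k=\sqrt2\sin k\theta$. In the list $1,c_1,s_1,c_2,s_2,\ldots$ replace $c_k$ by
$$\chi_k=(c_k+c_{k^3+1})/\sqrt2\qquad\text{for }k\in\Lambda=\{2,4,8,\ldots\}.$$
Since $k^3+1\notin\Lambda$, the new list is still a basis of the trigonometric polynomials, and Assumption 4.4 holds.

For $k\in\Lambda$ and $N=2k$, we have $\psi_N=\chi_k$. All earlier dictionary functions are orthogonal to $c_k$ and $c_{k^3+1}$. Hence $\chi_k$ is an eigenvector of the symmetric operator $\mathcal A_N$, with eigenvalue $-\frac12(k^2+(k^3+1)^2)$. The function $f=\sum_{k\in\Lambda}k^{-3}c_k$ lies in $\mathcal D(\mathcal A)$, yet along $\Lambda$
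$$\|\mathcal A_{2k}f\|_\rho\ge|\langle f,\mathcal A_{2k}\chi_k\rangle_\rho|\ge\frac{k^3}{2\sqrt2}\longrightarrow\infty.$$
So $\widetilde{\mathcal P}_N$ cannot be dropped from (2). The semigroups nevertheless converge by Theorem 4.6, because $\rho$ is stationary.

### 6.3 The Large Data Bound

Let $\rho$ be uniform, $N=m=1$, $\psi_1=1+\cos\theta$, $\epsilon=1$ and $\Delta t\le1$. A sample at angle $\theta\neq\pi$ gives
$$\widehat K_{1,\Delta t,1}=1-\frac{\Delta t\cos\theta}{1+\cos\theta},\qquad\text{while}\qquad K_{1,\Delta t}=\frac{2+e^{-\Delta t}}3\le1.$$
The first quantity exceeds $2$ when $0<|\theta-\pi|<\sqrt{\Delta t}$. So the error exceeds $\epsilon$ with probability at least $\sqrt{\Delta t}/\pi$. Since $\tilde\epsilon\sim1/\Delta t$, reading $\tau_\epsilon$ literally in [15, Theorem 4.3] would bound this probability by $4e^{-c/\Delta t^2}$ for some $c>0$ and all small $\Delta t$. This is impossible.

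## 7 Conclusion

Convergence of the projected Koopman semigroups follows from stability by testing the generators at the vertices of a polygon and integrating (3). Stability is necessary for convergence, and it does not follow from the assumptions of [15]. It holds for every admissible dictionary exactly when the generator satisfies (Q). When (Q) fails, particular dictionaries may still converge, and Theorem 4.6 reduces that question to the bound (B).
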